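# Simultaneous Quasi-Solutions of Multiobjective Fractional Problems with Quasiconvex Ratios in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Points that are quasi-solutions for all objectives of a multiobjective fractional problem at once are shown to exist. The feasible set is a closed convex subset of a Hilbert space, and the ratios are bounded, lower semicontinuous and quasiconvex. Let $\delta$ be the sum of their oscillations, each divided by a prescribed tolerance. Every feasible ball of radius greater than $2\delta$ contains a common global quasi-solution of all the ratios and their negatives. In $\mathbb R^n$, any radius greater than $\delta$ suffices for local quasi-solutions, and lower bounds for the volume of both solution sets are given. The first radius is optimal, and so is the second when there are at least two objectives.

**Keywords:** Multiobjective fractional problem, quasi-efficient solution, quasiconvex function, Ekeland's principle, plank theorem.

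**2010 Mathematics Subject Classification:** 90C29, 90C32, 49J52, 26B25.

## 1. Introduction

Quasi-solutions are approximate solutions whose error is proportional to the distance between the points compared. They originate in Ekeland's principle [9], and Loridan [14] brought them into vector optimization. Golestani et al. [11] gave optimality conditions for weak quasi-efficiency, and Gutiérrez [12] studied its limit behavior and scalarization. Luu and Linh [15] treated fractional problems with continuous data under generalized convexity. Nath [17] observed that the local notion says little for Lipschitz data if the tolerance is left free. We therefore fix the tolerances $\alpha_1,\dots,\alpha_p$ in advance.

A point is weakly quasi-efficient as soon as it is a quasi-solution for one of the ratios. This paper asks whether a single point can be a quasi-solution for *every* ratio, and how far away such a point may be. With zero tolerances this would be an ideal solution, which conflicting objectives do not have. Let $\delta_i$ be the oscillation of the $i$-th ratio divided by $\alpha_i$. Ekeland's principle gives a quasi-solution of that ratio within distance $\delta_i$ of any feasible point, but the solution depends on $i$. To our knowledge the simultaneous question has not been considered.

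The answer is negative for invex ratios and positive for quasiconvex ones. Let the ratios be bounded, lower semicontinuous and quasiconvex on a closed convex feasible set, and put $\delta=\sum_i\delta_i$.

- In a Hilbert space, every feasible ball of radius $R>2\delta$ contains a common global quasi-solution of the ratios and of their negatives. The factor $2$ is optimal.
- In $\mathbb R^n$, every feasible ball of radius $R>\delta$ contains a common local quasi-solution. This radius is optimal for $p\ge2$.
- In $\mathbb R^n$, for the same radii, a feasible $R$-neighborhood of a compact set $A$ contains a set of such solutions whose volume is at least that of $A$.

The closest earlier results are of two kinds. Crouzeix [8] proved that quasiconvex functions on $\mathbb R^n$ are differentiable almost everywhere, and Rabier [18] obtained Hadamard and Gâteaux versions in separable Banach spaces. These theorems do not control the tolerances. For Lipschitz ratios on a ball in $\mathbb R^n$, the coarea formula does control them, but yields a common local quasi-solution only when $R>n\delta$. On the geometric side are the covering theorems of Bang [4], Kadets [13] and Balitskiy [2]. Our local theorem contains the finite-dimensional case of Kadets' inequality.

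The main step is to write a quasiconvex function as the slope of a convex one. Unlike quasiconvex functions, these convex potentials can be added. We then maximize their sum minus a quadratic function. This second device is borrowed from [4, 13], from the Alexandrov–Bakelman–Pucci method [7], and from Fabian's work on Lipschitz smooth points [10].

Section 2 fixes the problem and the notions of solution, and Section 3 constructs the potentials. Global and local solutions are treated in Sections 4 and 5. Section 6 examines the sharpness of the results.

## 2. Preliminaries

Unless stated otherwise, $X\neq\{0\}$ is a real Hilbert space with closed unit ball $\mathbb B$. The symbol $\partial$ denotes the convex subdifferential, and $\operatorname{vol}$ is Lebesgue measure. As in [15], we study the problem

$$
\text{(MFP)}\qquad
\begin{cases}
\min\ \phi(x):=\Big(\dfrac{f_1(x)}{g_1(x)},\dots,\dfrac{f_p(x)}{g_p(x)}\Big),\\[2mm]
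h_j(x)\le0\ \ (j=1,\dots,m),\quad \ell_k(x)=0\ \ (k=1,\dots,r),\quad x\in D,
\end{cases}
$$

where $g_i>0$. Its feasible set is $M$, and $\phi_i=f_i/g_i$. Our basic hypothesis is the following.

**(H)** $M$ is nonempty, closed and convex, and each $\phi_i$ is bounded, lower semicontinuous and quasiconvex on $M$.

Fix $\alpha\in\mathbb R^p_{++}$ and numbers $\omega_i>0$ with $\sup_M\phi_i-\inf_M\phi_i\le\omega_i$. We put

$$\delta_i:=\omega_i/\alpha_i,\qquad \delta:=\delta_1+\dots+\delta_p .$$

If equality constraints are present, $X$ may be replaced by the closed affine hull of $M$. Balls and volumes are then relative to that hull.

**Remark 2.1.** Quasiconvexity follows from the kind of hypothesis used in [15]. Suppose that $M$ is convex and that, for every $u\in M$, the function $F=f_i-\phi_i(u)g_i$ is asymptotic pseudoconvex at $u$ with respect to a nonempty convexificator. For $\xi$ in that convexificator, $\langle\xi,x-u\rangle\ge0$ then implies $F(x)\ge0$, that is, $\phi_i(x)\ge\phi_i(u)$. If $u$ lies on a feasible segment $[x,y]$, one of $\langle\xi,x-u\rangle$ and $\langle\xi,y-u\rangle$ is nonnegative. Hence $\phi_i(u)\le\max\{\phi_i(x),\phi_i(y)\}$.

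**Definition 2.2.** A point $\bar x\in M$ is an *ideal quasi-solution* of (MFP) if

$$\phi_i(x)\ge\phi_i(\bar x)-\alpha_i\|x-\bar x\|\qquad(\forall x\in M,\ i=1,\dots,p).$$

It is a *total quasi-solution* if

$$\sum_{i=1}^p\Big(\frac{\phi_i(x)-\phi_i(\bar x)}{\alpha_i}\Big)^2\le\|x-\bar x\|^2\qquad(\forall x\in M).\tag{1}$$

The *local* notions require these inequalities only for $x\in M$ near $\bar x$.

By the Cauchy–Schwarz inequality, (1) says that for every $\tau\in\mathbb R^p$ the point $\bar x$ is a quasi-solution of $\sum_i\tau_i\phi_i$ with tolerance $(\sum_i\tau_i^2\alpha_i^2)^{1/2}$. In particular, a total quasi-solution is ideal for both $\phi$ and $-\phi$. An ideal quasi-solution is quasi-efficient for every nonempty subfamily of the objectives.

Suppose that $\bar x\in\operatorname{int}M$ is a local ideal quasi-solution at which all $f_i,g_i$ are differentiable. Then $\|\nabla f_i(\bar x)-\phi_i(\bar x)\nabla g_i(\bar x)\|\le\alpha_ig_i(\bar x)$ for each $i$. Thus the Kuhn–Tucker inclusion of [15, Theorem 4.1] holds for all nonnegative weights of the objectives.

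Two known results will be used. The first is due to Stegall [20].

**Proposition 2.3.** *Let $S$ be a nonempty closed bounded convex subset of a reflexive Banach space, and let $F:S\to\mathbb R$ be lower semicontinuous and bounded below. Then there are continuous linear functionals $v$ of arbitrarily small norm such that $F-\langle v,\cdot\rangle$ attains its minimum on $S$.*

The second is the theorem of Alexandrov and Mignot (see [16] and [19, Chapter 13]).

**Proposition 2.4.** *Let $\psi:\mathbb R^n\to\mathbb R$ be convex. For almost every $x$, the function $\psi$ is differentiable at $x$ and there is a symmetric matrix $H\succeq0$ such that, as $h\to0$,*

$$\psi(x+h)=\psi(x)+\langle\nabla\psi(x),h\rangle+\tfrac12\langle Hh,h\rangle+o(\|h\|^2),$$

$$\partial\psi(x+h)\subset\nabla\psi(x)+Hh+o(\|h\|)\,\mathbb B .$$

## 3. Convex potentials of quasiconvex functions

We begin with the representation on which the paper rests.

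**Proposition 3.1.** *Let $X$ be a Banach space and $\omega>0$. Let $u:X\to[0,\omega]$ be lower semicontinuous and quasiconvex, and suppose that $u$ vanishes at some point. Then there is a convex $\omega$-Lipschitz function $\psi:X\to\mathbb R$ such that*

$$u(x)=\min\{\|\xi\|:\xi\in\partial\psi(x)\}\qquad(\forall x\in X).\tag{2}$$

**Proof.** For $0\le t\le\omega$, the set $K_t=\{u\le t\}$ is nonempty, closed and convex, and $K_\omega=X$. Let $P$ be a partition $0=t_0<\dots<t_N=\omega$. A *$P$-chain ending at $x$* is a sequence of points $x_k\in K_{t_k}$ $(k=0,\dots,N)$ with $x_N=x$. Its *cost* is

$$\sum_{k=1}^N t_k\|x_k-x_{k-1}\|.$$

Let $\psi_P(x)$ be the infimum of these costs. Convex combinations of $P$-chains are $P$-chains, so $\psi_P$ is convex. It is $\omega$-Lipschitz, because $x$ is unconstrained and enters only the last term.

Inserting a level between $t_{k-1}$ and $t_k$, and repeating $x_{k-1}$ at that level, does not change the cost. Hence $\psi_P$ decreases as $P$ is refined. Consequently $\psi:=\inf_P\psi_P\ge0$ is convex and $\omega$-Lipschitz. In computing $\psi$ we may require $P$ to contain any prescribed level.

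Fix $x$ and put $t=u(x)$. We first show that $\partial\psi(x)$ has an element of norm at most $t$. If $t=0$, then $\psi(x)=0$ and $0\in\partial\psi(x)$. If $t>0$, take any $y\in X$ and a chain ending at $y$ with $t=t_j$. Replacing $x_j,\dots,x_N$ by $x$ gives a chain ending at $x$. Since

$$t\|x-x_{j-1}\|\le t\|x-y\|+\sum_{k\ge j}t_k\|x_k-x_{k-1}\|,$$

its cost exceeds the original cost by at most $t\|x-y\|$. Therefore $\psi(x)\le\psi(y)+t\|y-x\|$. So $x$ minimizes $\psi+t\|\cdot-x\|$, and the sum rule gives the required subgradient.

Now suppose that $\xi\in\partial\psi(x)$ and $\|\xi\|<s<u(x)$. The distance $d$ from $x$ to $K_s$ is positive. Take a chain ending at $x$ with $s=t_j$. As $(x_0,\dots,x_j,x_j,\dots,x_j)$ is a chain ending at $x_j$, the first $j$ terms of the cost add up to at least

$$\psi(x_j)\ge\psi(x)-\|\xi\|\,\|x-x_j\|.$$

The remaining terms add up to at least $s\|x-x_j\|$. Every such chain thus costs at least $\psi(x)+(s-\|\xi\|)d$. This contradicts the definition of $\psi(x)$, and (2) follows. □

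**Remark 3.2.** The function $\psi$ is a discrete form of the usual optimal control solution of the eikonal equation $\|\nabla\psi\|=u$. Boulmezaoud, Cieutat and Daniilidis [5] and Boulmezaoud, Daniilidis and Lê [6] proved related convexity criteria. By [6], a continuous function that is bounded below is convex if some power of its slope, of exponent at least one, is convex. Proposition 3.1 instead prescribes a slope, which is only quasiconvex and may be discontinuous.

Let $X$ again be a Hilbert space, and let $\Psi:X\to\mathbb R$ be convex. We denote by $\Gamma(\Psi)$ the set of points $x$ for which some $\eta\in X$ satisfies

$$\Psi(x+h)\le\Psi(x)+\langle\eta,h\rangle+\tfrac12\|h\|^2\qquad(\forall h\in X).\tag{3}$$

The next lemma collects standard facts about this contact set. We include the proof because the constants matter.

**Lemma 3.3.** *Let $\Psi$ be convex and $L$-Lipschitz, and write $\Gamma=\Gamma(\Psi)$.*

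(i) *If (3) holds, then $\partial\Psi(x)=\{\eta\}$. The set $\Gamma$ is closed.*

(ii) *Every ball of radius $R>L$ meets $\Gamma$.*

(iii) *If $X=\mathbb R^n$ and $A$ is compact, then $\operatorname{vol}(\Gamma\cap(A+L\mathbb B))\ge\operatorname{vol}(A)$.*

**Proof.** If (3) holds and $\xi\in\partial\Psi(x)$, then $\langle\xi-\eta,h\rangle\le\frac12\|h\|^2$ for all $h$. Hence $\xi=\eta$ and $\|\eta\|\le L$.

Let $x,x'\in\Gamma$ have subgradients $\eta,\eta'$. Estimate $\Psi(x+\eta'-\eta)$ from above by (3), and from below by the subgradient inequality at $x'$. This gives

$$\Psi(x')+\langle\eta',x-x'\rangle+\tfrac12\|\eta'-\eta\|^2\le\Psi(x).$$

Adding the same inequality with the two points exchanged, we obtain

$$\|\eta'-\eta\|^2\le\langle\eta'-\eta,x'-x\rangle .$$

It follows that both $x\mapsto\eta$ and $x\mapsto Tx:=x-\eta$ are nonexpansive on $\Gamma$. Passing to the limit in (3) now shows that $\Gamma$ is closed.

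Observe that $x$ minimizes $F_z:=\frac12\|\cdot-z\|^2-\Psi$ over $X$ exactly when $x\in\Gamma$ and $Tx=z$. Apply Proposition 2.3 to $F_z$ on $S=z+2(L+1)\mathbb B$, with $\|v\|<\min\{1,R-L\}$. Outside $S$, the function $F_z-\langle v,\cdot\rangle$ exceeds its value at $z$, so its minimizer $x$ on $S$ is global. This function differs from $F_{z+v}$ by a constant. Hence $x\in\Gamma$ and $\|x-z\|\le L+\|v\|<R$, which proves (ii).

In $\mathbb R^n$ every $F_z$ has a minimizer. Thus $A\subset T(\Gamma\cap(A+L\mathbb B))$. A nonexpansive map does not increase volume, and (iii) follows. □

To apply these results to (MFP), assume (H) and let $W$ be a nonempty bounded subset of $M$. Let $M'$ be the intersection of $M$ with a closed ball containing $W+\delta\mathbb B$. This set is weakly compact and each $\phi_i$ is weakly lower semicontinuous on it, so $m_i:=\min_{M'}\phi_i$ exists. Define

$$u_i(x):=\begin{cases}(\phi_i(x)-m_i)/\alpha_i,&x\in M',\\ \delta_i,&x\notin M'.\end{cases}\tag{4}$$

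The sublevel sets of $u_i$ are closed and convex, so Proposition 3.1 applies with $\omega=\delta_i$. We call the resulting $\delta_i$-Lipschitz convex functions $\psi_i$ the *potentials associated with $W$*.

## 4. Global quasi-solutions

Our first main result reads as follows.

**Theorem 4.1.** *Assume* (H).

(i) *If $R>2\delta$ and $z+R\mathbb B\subset M$, then $z+R\mathbb B$ contains a total quasi-solution of* (MFP).

(ii) *If $X=\mathbb R^n$, $A$ is compact and $A+2\delta\mathbb B\subset M$, then $A+2\delta\mathbb B$ contains a compact set of total quasi-solutions of volume at least $\operatorname{vol}(A)$.*

**Proof.** Take $W=z+R\mathbb B$ in (i). In (ii) we may assume $A\ne\emptyset$ and take $W=A+2\delta\mathbb B$. Let $\psi_i$ be the associated potentials, and put

$$\Psi:=2\sum_{i=1}^p\psi_i .$$

This function is convex and $2\delta$-Lipschitz. By Lemma 3.3, it suffices to show that every $\bar x\in\Gamma(\Psi)\cap W$ satisfies (1).

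Fix $x\in X$ and write $d=x-\bar x$. By (2), we can choose

$$\eta_i\in\partial\psi_i(\bar x),\quad\|\eta_i\|=u_i(\bar x),\qquad \xi_i\in\partial\psi_i(x),\quad\|\xi_i\|=u_i(x).$$

Put $\zeta_i=\xi_i-\eta_i$, so that $|u_i(x)-u_i(\bar x)|\le\|\zeta_i\|$. Consider the nonnegative convex functions

$$e_i(h):=\psi_i(\bar x+h)-\psi_i(\bar x)-\langle\eta_i,h\rangle .$$

Since $2\sum_i\eta_i\in\partial\Psi(\bar x)$, Lemma 3.3(i) and (3) give $\sum_ie_i(h)\le\frac14\|h\|^2$. Moreover $\zeta_i\in\partial e_i(d)$, whence

$$e_i(h)\ge e_i(d)+\langle\zeta_i,h-d\rangle\ge\langle\zeta_i,h-d\rangle .$$

For $J\subset\{1,\dots,p\}$ put $\zeta_J=\sum_{i\in J}\zeta_i$. Summing over $J$, and using $e_i\ge0$ for the other indices, we get

$$\langle\zeta_J,h-d\rangle\le\tfrac14\|h\|^2\qquad(\forall h\in X).\tag{5}$$

The choice $h=2\zeta_J$ yields $\|\zeta_J\|^2\le\langle\zeta_J,d\rangle$, that is,

$$\|\zeta_J-\tfrac12d\|\le\tfrac12\|d\|.$$

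Applying this to $J$ and to its complement, we find that $\|\sum_i\pm\zeta_i\|\le\|d\|$ for every choice of signs. The average of $\|\sum_i\pm\zeta_i\|^2$ over all signs is $\sum_i\|\zeta_i\|^2$. Therefore

$$\sum_{i=1}^p\big(u_i(x)-u_i(\bar x)\big)^2\le\sum_{i=1}^p\|\zeta_i\|^2\le\|x-\bar x\|^2 .$$

By (4), this is the inequality in (1) when $x\in M'$. If $x\in M\setminus M'$, then $\|x-\bar x\|^2>\delta^2\ge\sum_i\delta_i^2$, and that inequality is automatic. □

Part (ii) bounds the size of the exceptional set, with a constant independent of the dimension.

**Corollary 4.2.** *Assume* (H)*, and let $M$ be a convex body in $\mathbb R^n$. Outside a set of volume at most $2\delta\operatorname{area}(\partial M)$, every feasible point is a total quasi-solution.*

**Proof.** Let $M_t=\{z:z+t\mathbb B\subset M\}$ and apply Theorem 4.1(ii) to $A=M_{2\delta}$. The coarea formula and the monotonicity of the surface area of convex bodies give

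$$\operatorname{vol}(M)-\operatorname{vol}(M_{2\delta})=\int_0^{2\delta}\operatorname{area}(\partial M_t)\,dt\le2\delta\operatorname{area}(\partial M).\qquad\square$$

**Remark 4.3.** (a) Theorem 4.1 holds for countably many objectives if $\sum_i\delta_i<\infty$. One takes $\Psi=2\sum_i(\psi_i-\psi_i(0))$ and uses (5) for subsets of $\{1,\dots,N\}$, with $N$ arbitrary.

(b) Let $X$ be a Banach space satisfying

$$\|x+h\|^2+\|x-h\|^2\le2\|x\|^2+2C\|h\|^2\qquad(\forall x,h\in X).$$

For example, $L^q$ with $2\le q<\infty$ has this property with $C=q-1$ (see [3]). Then $X$ is reflexive, and $G=\|\cdot\|^2/(2C)$ is differentiable, with $\|G'(x)\|=\|x\|/C$ and

$$G(x+h)\le G(x)+\langle G'(x),h\rangle+\tfrac12\|h\|^2 .$$

As in Lemma 3.3, the function $G(\cdot-z)-\Psi-\langle v,\cdot\rangle$ has a minimizer $\bar x$ for some arbitrarily small $v$. This point satisfies (3) with $\eta=G'(\bar x-z)-v$, so $\|\bar x-z\|\le C(2\delta+\|v\|)$. Optimizing over $h$ in (5) with $J=\{i\}$ gives $\|\zeta_i\|\le\|d\|$. Under (H), every feasible ball of radius greater than $2C\delta$ therefore contains a point that is an ideal quasi-solution for both $\phi$ and $-\phi$.

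## 5. Local quasi-solutions

In finite dimensions, the volume estimate lets us discard a null set. For local solutions this halves the radius.

**Theorem 5.1.** *Let $X=\mathbb R^n$, assume* (H)*, and let $R>\delta$. If $A$ is compact and $A+R\mathbb B\subset M$, then $A+R\mathbb B$ contains a measurable set of local total quasi-solutions of volume at least $\operatorname{vol}(A)$. In particular, every feasible ball of radius greater than $\delta$ contains a local total quasi-solution.*

**Proof.** We may assume $A\neq\emptyset$. Let $\psi_i$ be the potentials associated with $W=A+R\mathbb B$. Put $\theta=R/\delta>1$ and $\Psi=\theta\sum_i\psi_i$. This function is $R$-Lipschitz, so $\operatorname{vol}(\Gamma(\Psi)\cap W)\ge\operatorname{vol}(A)$ by Lemma 3.3(iii).

At almost every $\bar x\in\Gamma(\Psi)\cap W$, all the $\psi_i$ have the expansions of Proposition 2.4, with matrices $H_i\succeq0$. Comparing the first expansion with (3) gives $\theta\sum_iH_i\preceq I$. In particular $0\preceq\theta H_i\preceq I$, so $(\theta H_i)^2\preceq\theta H_i$. Hence

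$$\sum_{i=1}^p\|H_ih\|^2\le\theta^{-1}\sum_{i=1}^p\langle H_ih,h\rangle\le\theta^{-2}\|h\|^2 .$$

The second expansion and (2) give

$$|u_i(\bar x+h)-u_i(\bar x)|\le\|H_ih\|+o(\|h\|).$$

Consequently, for all sufficiently small $h$,

$$\Big(\sum_{i=1}^p\big(u_i(\bar x+h)-u_i(\bar x)\big)^2\Big)^{1/2}\le\theta^{-1}\|h\|+o(\|h\|)\le\|h\|.$$

Feasible points near $\bar x$ belong to $M'$, so (4) shows that $\bar x$ is a local total quasi-solution.

For the last assertion, write the given ball as $A+R'\mathbb B$, where $R'>\delta$ and $A$ is a ball of positive radius. □

If the ratios are quasiconcave, the smaller radius also yields global ideal quasi-solutions. This case includes linear-fractional objectives.

**Corollary 5.2.** *Let $M\subset\mathbb R^n$ be closed and convex, and let each $\phi_i$ be continuous, bounded and quasiconcave on $M$. If $R>\delta$, $A$ is compact and $A+R\mathbb B\subset M$, then $A+R\mathbb B$ contains a measurable set of ideal quasi-solutions of volume at least $\operatorname{vol}(A)$.*

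**Proof.** Let $v_i=-\phi_i$ on $M$, and extend $v_i$ to $\mathbb R^n$ by the value $\sup_M(-\phi_i)$. The function

$$w_i(x):=\sup_{h\in\mathbb R^n}\big(v_i(x+h)-\alpha_i\|h\|\big)$$

is quasiconvex, being a supremum of quasiconvex functions. It is Lipschitz and has oscillation at most $\omega_i$.

Choose $\kappa\in(0,1)$ and $R'$ with $\delta/\kappa<R'<R$. Apply Theorem 5.1 to $(w_1,\dots,w_p)$ on $\mathbb R^n$ with tolerances $\kappa\alpha_i$. We obtain a measurable subset of $A+R'\mathbb B\subset\operatorname{int}M$, of volume at least $\operatorname{vol}(A)$, whose points $\bar x$ satisfy

$$|w_i(x)-w_i(\bar x)|\le\kappa\alpha_i\|x-\bar x\|\qquad\text{for $x$ near $\bar x$}.\tag{6}$$

Choose $y_k$ with $v_i(y_k)-\alpha_i\|y_k-\bar x\|\to w_i(\bar x)$. Suppose that $\|y_k-\bar x\|\ge\rho$ along a subsequence, where $\rho>0$ may be taken as small as we please. Let $x_k\in[\bar x,y_k]$ be at distance $\rho$ from $\bar x$. Then

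$$w_i(x_k)\ge v_i(y_k)-\alpha_i\|y_k-\bar x\|+\alpha_i\rho\ \longrightarrow\ w_i(\bar x)+\alpha_i\rho,$$

which contradicts (6). Hence $y_k\to\bar x$, and continuity gives $w_i(\bar x)=v_i(\bar x)$. This means that $\phi_i(y)\ge\phi_i(\bar x)-\alpha_i\|y-\bar x\|$ for all $y\in M$. □

**Remark 5.3.** Let $C_1,\dots,C_p\subset\mathbb R^n$ be nonempty open convex sets with finite inradii $r_i$. The function $\phi_i=-\operatorname{dist}(\cdot,\mathbb R^n\setminus C_i)$ is continuous and quasiconvex, with oscillation $r_i$. At each point of $C_i$ it increases at unit rate in some direction. If all $\alpha_i<1$, no local total quasi-solution lies in $\bigcup_iC_i$. Taking the $\alpha_i$ close to $1$ in Theorem 5.1, we obtain for compact $A$

$$\operatorname{vol}\Big((A+R\mathbb B)\setminus\bigcup_iC_i\Big)\ge\operatorname{vol}(A)\qquad\text{whenever }R>\sum_ir_i .$$

Thus Theorem 5.1 contains Kadets' inequality [13] for finite coverings in $\mathbb R^n$. For planks in a ball, the exact minimum of the uncovered volume was found by Bakaev and Polyanskii [1].

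## 6. Sharpness

In the examples below, $M=X$ and $g_i\equiv1$. The first shows that $2\delta$ cannot be lowered in Theorem 4.1, whatever $X$, $p$, $\omega$ and $\alpha$ are.

**Example 6.1.** Let $0<R<2\delta$. Choose $b_i>0$ and $\varepsilon>0$ with $b_i+\varepsilon<\delta_i$ and $2\sum_ib_i\ge R$. Put $r_i=2(b_1+\dots+b_{i-1})+b_i$ and

$$\phi_i(x)=\omega_i\min\Big\{1,\max\Big\{0,\frac{\|x\|-r_i}{\varepsilon}\Big\}\Big\}.$$

These functions are Lipschitz and quasiconvex. Every $x\in R\mathbb B$ satisfies $|\,\|x\|-r_i|\le b_i$ for some $i$.

If $r_i<\|x\|<r_i+\varepsilon$, the radial slope of $\phi_i$ at $x$ is $\omega_i/\varepsilon>\alpha_i$. Otherwise, a radial move of length at most $b_i+\varepsilon<\delta_i$ changes $\phi_i$ by $\omega_i=\alpha_i\delta_i$. So no point of $R\mathbb B$ is an ideal quasi-solution for both $\phi$ and $-\phi$.

The next example shows that $\delta$ cannot be lowered in Theorem 5.1 or Corollary 5.2 when $p\ge2$.

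**Example 6.2.** Let $p\ge2$ and $0<R<\delta$. Choose $0<b_i<\delta_i$ with $\sum_ib_i>R$. Cover $[-R,R]$ by open intervals $I_1,\dots,I_p,I_1',\dots,I_p'$, arranged in this order with small overlaps, where $I_i$ and $I_i'$ have length $b_i$. Since $p\ge2$, we can keep $I_i$ and $I_i'$ apart.

Let $\sigma_i:\mathbb R\to\mathbb R$ be continuous, affine on $I_i$ and on $I_i'$, zero between them, and equal to $\omega_i$ elsewhere. For a unit vector $e$, the function $\phi_i=\sigma_i(\langle\cdot,e\rangle)$ is quasiconvex. At every point of $R\mathbb B$, some $\phi_i$ has a gradient of norm $\omega_i/b_i>\alpha_i$. Hence $R\mathbb B$ contains no local ideal quasi-solution for $\phi$, and none for $-\phi$.

In view of Corollary 5.2, one might expect radius $\delta$ to suffice for global ideal quasi-solutions of quasiconvex ratios as well. This fails already in the plane.

**Example 6.3.** Let $X=\mathbb R^2$, $\alpha=(1,1,1)$, and

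$$K_0=[-5,5]\times\{0\},\qquad K_1=\operatorname{conv}\{(\pm5,0),(0,\pm100)\}.$$

Let $\phi_1$ equal $0$ on $K_0$, $96$ on $K_1\setminus K_0$, and $999.2$ elsewhere. Let $\phi_2=0.5$ on $\{x_1>-0.25\}$ and $\phi_3=0.2$ on $\{x_2>-0.1\}$, both being zero elsewhere. Then (H) holds with $\delta=999.9$. We claim that $1000\,\mathbb B$ contains no ideal quasi-solution.

This disc is covered by the open discs of radius $999.2$ about $(\pm5,0)$ and of radius $903.2$ about $(0,\pm100)$. Indeed, all four contain the origin, so it suffices to consider $\|x\|=1000$. If $|x_1|\ge200$, the squared distance from $x$ to one of $(\pm5,0)$ is at most $998025<999.2^2$. Otherwise $|x_2|>979$, and the squared distance to one of $(0,\pm100)$ is at most $814200<903.2^2$.

Now let $\|x\|\le1000$. In each of the following cases we find $i$ and $y$ with $\phi_i(x)>\phi_i(y)+\|x-y\|$.

- If $x\notin K_1$, take $i=1$ and let $y$ be the center of one of the four discs that contains $x$.
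- If $x\in K_1$ and $0<|x_2|<96$, take $i=1$ and $y=(x_1,0)$.
- If $x\in K_1$ and $|x_2|\ge96$, then $|x_1|\le0.2$. Take $i=2$ and $y=(-0.25,x_2)$.
- If $x\in K_0$, take $i=3$ and $y=(x_1,-0.1)$.

The example can be made Lipschitz. The functions

$$\phi_i^k(x)=\inf_y\max\{\phi_i(y),k\|x-y\|\}$$

are nonnegative, quasiconvex and $k$-Lipschitz, and they increase to $\phi_i$. The open sets

$$U_k=\{x:\ \phi_i^k(x)>\phi_i(y)+\|x-y\|\text{ for some }i,y\}$$

increase and cover $1000\,\mathbb B$, so one of them covers it. Since $\phi_i^k\le\phi_i$, no point of $U_k$ is an ideal quasi-solution for $\phi^k$.

**Remark 6.4.** Quasiconvexity cannot be replaced by invexity. On $\mathbb R^2$, the bounded functions

$$\phi_1=\cos kx_1+\arctan x_2,\qquad\phi_2=\sin kx_1+\arctan x_2$$

have no stationary points, so they are invex. But $\|\nabla\phi_1\|^2+\|\nabla\phi_2\|^2\ge k^2$ everywhere. For $k^2>\alpha_1^2+\alpha_2^2$ there is no local ideal quasi-solution at all.

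Some room in the feasible set is also needed. On $M=[0,1]$, the objectives $x$ and $1-x$ have no ideal quasi-solution when $\alpha_1,\alpha_2<1$.

## 7. Conclusions

For bounded lower semicontinuous quasiconvex ratios on a closed convex set, the distances $\delta_i$ of Ekeland's principle add up. In a Hilbert space, a feasible ball of radius greater than $2\delta$ contains a total quasi-solution. In $\mathbb R^n$, a radius greater than $\delta$ gives a local one, and both statements have volume versions. The first constant is optimal, and so is the second for $p\ge2$.

One constant is not determined here. Let $c$ be the least number such that, under (H) in any Hilbert space, every feasible ball of radius greater than $c\delta$ contains a global ideal quasi-solution. Theorem 4.1 and Example 6.3 show that $1<c\le2$.

## References

[1] E. Bakaev, A. Polyanskii: *Optimal partial plank coverings*, arXiv:2607.27483 (2026).

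[2] A. Balitskiy: *A multi-plank generalization of the Bang and Kadets inequalities*, arXiv:2003.06707 (2020).

[3] K. Ball, E. A. Carlen, E. H. Lieb: *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math. 115 (1994) 463–482.

[4] T. Bang: *A solution of the "plank problem"*, Proc. Amer. Math. Soc. 2 (1951) 990–993.

[5] T. Z. Boulmezaoud, P. Cieutat, A. Daniilidis: *Gradient flows, second-order gradient systems and convexity*, SIAM J. Optim. 28 (2018) 2049–2066.

[6] T. Z. Boulmezaoud, A. Daniilidis, T. M. Lê: *A convexity criterion via the De Giorgi slope*, arXiv:2606.01154 (2026).

[7] L. A. Caffarelli, X. Cabré: *Fully Nonlinear Elliptic Equations*, American Mathematical Society, Providence (1995).

[8] J.-P. Crouzeix: *Some differentiability properties of quasiconvex functions on $\mathbb R^n$*, in: *Optimization and Optimal Control*, Lecture Notes in Control and Information Sciences 30, Springer, Berlin (1981) 9–20.

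[9] I. Ekeland: *On the variational principle*, J. Math. Analysis Appl. 47 (1974) 324–353.

[10] M. Fabian: *Lipschitz smooth points of convex functions and isomorphic characterizations of Hilbert spaces*, Proc. London Math. Soc. 51 (1985) 113–126.

[11] M. Golestani, H. Sadeghi, Y. Tavan: *Necessary and sufficient conditions for weak quasi efficiency in nonsmooth multiobjective problems*, Numer. Funct. Analysis Optim. 38 (2017) 683–704.

[12] C. Gutiérrez: *Further results on quasi efficient solutions in multiobjective optimization*, J. Nonlinear Var. Analysis 7 (2023) 687–714.

[13] V. Kadets: *Coverings by convex bodies and inscribed balls*, Proc. Amer. Math. Soc. 133 (2005) 1491–1495.

[14] P. Loridan: *ε-solutions in vector minimization problems*, J. Optim. Theory Appl. 43 (1984) 265–276.

[15] D. V. Luu, P. T. Linh: *Optimality and duality for weak quasi efficiency of multiobjective fractional problems via convexificators*, Minimax Theory Appl. 7 (2022) 57–78.

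[16] F. Mignot: *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Analysis 22 (1976) 130–185.

[17] T. Nath: *Some remarks on weak generalizations of minima and quasi efficiency*, arXiv:1901.01507 (2019).

[18] P. J. Rabier: *Differentiability of quasiconvex functions on separable Banach spaces*, Israel J. Math. 207 (2015) 11–51.

[19] R. T. Rockafellar, R. J.-B. Wets: *Variational Analysis*, Springer, Berlin (1998).

[20] C. Stegall: *Optimization of functions on certain subsets of Banach spaces*, Math. Ann. 236 (1978) 171–176.
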